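# SHARP LIPSCHITZIAN APPROXIMATION OF SOLUTIONS TO STRONGLY CONVEX MINIMAX PROBLEMS AND THE LIMITS OF FULL STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Sarabi characterized full stability in minimax problems under a nondegeneracy condition. We study how much Lipschitzian stability can be retained without this condition if solutions may be reported with an error. The objective is the maximum of $m\ge2$ smooth $\sigma$-strongly convex functions of $n$ variables, perturbed by a tilt and by adding constants $w_i$ to the functions. For mappings that stay within distance $\delta$ of the solution, the best Lipschitz constant in $w$ that can be guaranteed is exactly $\sqrt{1-1/m}/(4\sigma\delta)$ in the Euclidean norm, provided that $n\ge m-1$. In the maximum norm it has order $\sqrt{\min\{n,\ln m\}}/(\sigma\delta)$, and it is asymptotic to $\sqrt{(\ln m)/8}/(\sigma\delta)$ when $m\to\infty$ and $n/\ln m\to\infty$. For $\varepsilon$-optimal mappings we obtain, under the same restrictions, the exact Euclidean constant, the order in the maximum norm, and asymptotic upper and lower constants that differ by less than $0.4\%$. With additional variables and an arbitrarily small loss, the lower bounds persist for everywhere nondegenerate problems.

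## 1 Introduction

Full stability, due to Levy, Poliquin and Rockafellar [9], requires a minimizer and the optimal value to depend in a Lipschitzian way on both a basic and a tilt parameter; see [3] for recent developments. Two results of Mordukhovich and Sarabi [12] motivate this paper.

The first, [12, Theorem 6.2], characterizes full stability for a maximum of finitely many $\mathcal C^2$ functions whose active gradients are affinely independent. If the functions are strongly convex, its second-order condition is automatic, and so this *nondegeneracy* alone yields full stability. The second, [12, Theorem 3.2], shows that a Lipschitz-like solution map is necessarily single-valued. For exact solutions there is therefore no difference between set-valued and single-valued Lipschitzian behavior.

Without nondegeneracy, solutions of strongly convex programs need not be Lipschitzian (Robinson [18]; see also [10]), and one generally has only a square-root estimate in the basic parameter; cf. [11]. Any quantitative extension of [12, Theorem 6.2] to all strongly convex data must thus allow a tolerance. We ask for the best such extension. *Among all mappings that return the solution up to a given error, how small can the Lipschitz constant be made?* No restriction is placed on how the mapping is produced, so the lower bounds apply to every smoothing or regularization scheme.

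Write the best guaranteed constant in the basic parameter as $D/(\sigma\delta)$ for an error $\delta$ in the solution, and as $V/\sqrt{\sigma\varepsilon}$ for an error $\varepsilon$ in the objective. Put
$$\theta:=\frac{\sqrt5-1}{2},\qquad \gamma:=\sqrt{\theta^5/2}=0.2123\ldots,\qquad k_*:=\min\{n,\lfloor\log_2m\rfloor\}.\tag{1.1}$$
For additive perturbations of $m\ge2$ strongly convex functions we prove the following.

| Norm and range | $D$ | $V$ |
|---|---|---|
| Euclidean, $n\ge m-1$ | $\frac14\sqrt{1-1/m}$ | $\gamma\sqrt{1-1/m}$ |
| Maximum, all $n,m$ | between $0.25\sqrt{k_*}$ and $0.4\sqrt{k_*}$ | between $0.21\sqrt{k_*}$ and $0.57\sqrt{k_*}$ |
| Maximum, $m\to\infty$, $n/\ln m\to\infty$ | $(1+o(1))\sqrt{(\ln m)/8}$ | eventually between $0.3002\sqrt{\ln m}$ and $0.3015\sqrt{\ln m}$ |

We do not close the small gap in the last entry.

The closest earlier work is of three kinds. Attouch and Wets [1] proved that *sets* of $\varepsilon$-optimal solutions of convex problems are Lipschitzian. Entropic and randomized smoothing [15, 6] lead to upper bounds of the above orders, as do, for errors in distance, Lipschitz extension methods [2, 4, 13]. Finally, dimensional obstructions are known in nonlinear functional analysis: Lipschitz selectors on all convex bodies in $\mathbb R^n$ have constants of order at least $\sqrt n$ [17], and discrete cubes obstruct Lipschitz approximation and Hölder extension [4, 14]. To our knowledge, the matching bounds for minimax problems, and in particular the sharp constants, are new.

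Section 2 sets up the problem. Section 3 constructs the examples behind the lower bounds, and Section 4 proves the upper bounds. The main theorems are stated in Section 5. Section 6 returns to the two results of [12]. It shows that nondegeneracy does not improve our lower bounds, that they occur locally in a single degenerate problem, and that set-valued and single-valued stability separate by an unbounded factor once a tolerance is allowed.

## 2 Approximate Full Stability

Let $n\ge1$, $m\ge2$, and let $\varphi_1,\dots,\varphi_m\colon\mathbb R^n\to\mathbb R$ be $\mathcal C^2$-smooth with $\nabla^2\varphi_i\succeq\sigma I$ for some $\sigma>0$. Consider the problems
$$\mathcal P(w,v):\quad\text{minimize }\ \psi(x,w)-\langle v,x\rangle,\qquad \psi(x,w):=\max_{1\le i\le m}\{\varphi_i(x)+w_i\},\tag{2.1}$$
with $w\in\mathbb R^m$ and $v\in\mathbb R^n$. Denote the unique solution by $M(w,v)$ and the optimal value by $\operatorname{val}(w,v)$, and put
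$$\operatorname{gap}(x;w,v):=\psi(x,w)-\langle v,x\rangle-\operatorname{val}(w,v).$$
The value function is locally Lipschitzian, so full stability is a question about $M$ only. Unmarked norms are Euclidean. We measure $w$ by $\|\cdot\|_p$ with $p\in\{2,\infty\}$. The choice $p=\infty$ corresponds to a uniform bound on the errors in the individual functions.

**Definition 2.1 (stable approximate solution mappings).** *A mapping $s\colon\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ is $\ell$-STABLE if there is $\kappa<\infty$ such that*
$$\|s(w,v)-s(w',v')\|\le\ell\|w-w'\|_p+\kappa\|v-v'\|\tag{2.2}$$
*for all parameters. It is $\delta$-CLOSE if $\|s(w,v)-M(w,v)\|\le\delta$ for all $(w,v)$, and $\varepsilon$-OPTIMAL if $\operatorname{gap}(s(w,v);w,v)\le\varepsilon$ for all $(w,v)$.*

For $\delta,\varepsilon>0$ define, with suprema over all data as above,
$$D_p(n,m):=\sigma\delta\,\sup_{\varphi}\ \inf\{\ell\mid\text{some $\delta$-close mapping is $\ell$-stable}\},$$
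$$V_p(n,m):=\sqrt{\sigma\varepsilon}\,\sup_{\varphi}\ \inf\{\ell\mid\text{some $\varepsilon$-optimal mapping is $\ell$-stable}\}.$$
These numbers do not depend on $\sigma,\delta,\varepsilon$. Indeed, for $\tau>0$ replace $\varphi_i(x)$ by $\varphi_i(\tau x)/(\sigma\tau^2)$, the pair $(w,v)$ by $(w/(\sigma\tau^2),v/(\sigma\tau))$, and $s$ by $s/\tau$. This turns $(\sigma,\delta,\varepsilon,\ell,\kappa)$ into $(1,\delta/\tau,\varepsilon/(\sigma\tau^2),\sigma\tau\ell,\sigma\kappa)$. We therefore take $\sigma=1$ unless $\sigma$ is displayed.

Let $\Lambda$ be the unit simplex in $\mathbb R^m$. By the subdifferential formula for maxima, each $(w,v)$ has a *multiplier* $\lambda\in\Lambda$, supported on the indices active at $x=M(w,v)$, with $\sum_i\lambda_i\nabla\varphi_i(x)=v$. Strong convexity also gives
$$\operatorname{gap}(y;w,v)\ge\tfrac12\|y-M(w,v)\|^2,\qquad y\in\mathbb R^n.\tag{2.3}$$
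We record the standard monotonicity property of solutions and multipliers.

**Proposition 2.2 (primal-dual estimate).** *If $(x,\lambda)$ and $(x',\lambda')$ are solution-multiplier pairs for $(w,v)$ and $(w',v')$, then*
$$\|x-x'\|^2\le\langle\lambda-\lambda',w-w'\rangle+\langle x-x',v-v'\rangle.\tag{2.4}$$

**Proof.** The strongly convex function $\sum_i\lambda_i(\varphi_i+w_i)-\langle v,\cdot\rangle$ attains its minimum $\operatorname{val}(w,v)$ at $x$. Evaluate it at $x'$ and use $\varphi_i(x')+w_i'-\langle v',x'\rangle\le\operatorname{val}(w',v')$ to get
$$\operatorname{val}(w,v)+\tfrac12\|x-x'\|^2\le\operatorname{val}(w',v')+\langle\lambda,w-w'\rangle-\langle x',v-v'\rangle.$$
Adding the same inequality with the two parameters interchanged gives (2.4). $\triangle$

## 3 Lower Bounds

All examples in this section have one form. Given $a_1,\dots,a_m\in\mathbb R^n$ and $q,r>0$, put
$$\varphi_i(x):=\tfrac12\|x\|^2-q\langle a_i,x\rangle,\qquad w_i(u):=qr\langle a_i,u\rangle\quad\text{for }\|u\|=1,\tag{3.1}$$
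and for $\delta,\varepsilon\ge0$ denote
$$\Gamma:=q-\delta-\sqrt{2\varepsilon+(q-r)^2}.$$
We set $\varepsilon=0$ in $\Gamma$ when dealing with $\delta$-close mappings, and $\delta=0$ when dealing with $\varepsilon$-optimal ones.

**Lemma 3.1 (location of approximate solutions).** *If $\operatorname{gap}(x;w(u),0)\le\varepsilon$ and $\|y-x\|\le\delta$, then*
$$\langle y,u\rangle\ge\Gamma-2q\operatorname{dist}\big(u,\operatorname{conv}\{a_1,\dots,a_m\}\big).$$

**Proof.** Let $a$ be the point of the convex hull nearest to $u$, and let $d:=\|a-u\|$. Since $\psi(x,w(u))=\frac12\|x\|^2+q\max_i\langle a_i,ru-x\rangle$, we have
$$\varepsilon\ge\psi(x,w(u))-\psi(ru,w(u))\ge\tfrac12\|x\|^2-\tfrac12r^2+\langle qa,ru-x\rangle=\tfrac12\|x-qa\|^2-\tfrac12\|ru-qa\|^2.$$
As $\|ru-qa\|\le|q-r|+qd$, it follows that $\|x-qa\|\le\sqrt{2\varepsilon+(q-r)^2}+qd$. Hence $\|y-qu\|\le q-\Gamma+2qd$, which implies the claim. $\triangle$

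We use two choices of $q$ and $r$. The second relies on the identity $\theta^2+\theta=1$, which gives $2\varepsilon+(q-r)^2=r^2$ and $\Gamma=\theta^2q$:
$$\begin{aligned}&\varepsilon=0,\quad q=r=2\delta:&&\frac{\Gamma}{qr}=\frac1{4\delta};\\[2pt]&\delta=0,\quad r=\sqrt{2\varepsilon/\theta},\quad q=r/\theta:&&\frac{\Gamma}{qr}=\frac{\gamma}{\sqrt\varepsilon}.\end{aligned}\tag{3.2}$$

**Proposition 3.2 (simplex construction).** *Let $p=2$ and $n\ge m-1$. For any $q,r>0$ there are data (3.1) for which every $\ell$-stable mapping that is $\delta$-close or $\varepsilon$-optimal satisfies*
$$\ell\ge\sqrt{1-\frac1m}\ \frac{\Gamma}{qr}.\tag{3.3}$$

**Proof.** Take unit vectors $a_i$ with $\sum_ia_i=0$ and $\langle a_i,a_j\rangle=-1/(m-1)$ for $i\ne j$. Then $\|w(a_i)-w(a_j)\|=\sqrt2\,qr\,m/(m-1)$ for $i\ne j$. Let $y_j:=s(w(a_j),0)$, and let $\bar y$ be the mean of these points. By Lemma 3.1,
$$\Gamma\le\frac1m\sum_j\langle y_j-\bar y,a_j\rangle\le\Big(\frac1m\sum_j\|y_j-\bar y\|^2\Big)^{1/2}=\Big(\frac1{2m^2}\sum_{i,j}\|y_i-y_j\|^2\Big)^{1/2}\le\ell qr\sqrt{\frac m{m-1}}.\qquad\triangle$$

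For the maximum norm we replace the simplex by a cube and average over its edges, in the manner of Enflo [7]. Given $k\le n$, vectors $b_1,\dots,b_m\in\{\pm1\}^k$ (repetitions allowed), and $\rho\in(0,1]$, put
$$\eta:=\frac1{\rho\sqrt k}\,\mathbb E_\xi\operatorname{dist}\big(\rho\xi,\operatorname{conv}\{b_1,\dots,b_m\}\big),\tag{3.4}$$
where $\xi$ is uniform on $\{\pm1\}^k$.

**Proposition 3.3 (cube construction).** *Take $a_i:=b_i/(\rho\sqrt k)\in\mathbb R^k\subset\mathbb R^n$ in (3.1). For every $\delta$-close or $\varepsilon$-optimal mapping $s$ there are $w,w'$ among the points $w(\xi/\sqrt k)$ such that*
$$\|w-w'\|_\infty=\frac{2qr}{\rho k},\qquad\|s(w,0)-s(w',0)\|\ge\frac{2(\Gamma-2q\eta)}{\sqrt k}.\tag{3.5}$$
*In particular, if $s$ is $\ell$-stable for $p=\infty$, then*
$$\ell\ge\rho\sqrt k\,\Big(\frac\Gamma{qr}-\frac{2\eta}r\Big).\tag{3.6}$$

**Proof.** Put $y(\xi):=s(w(\xi/\sqrt k),0)$, and let $\xi^j$ be $\xi$ with its $j$th sign reversed. Lemma 3.1 gives
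$$\Gamma-2q\eta\le\frac1{\sqrt k}\sum_{j=1}^k\mathbb E\big[y_j(\xi)\xi_j\big]=\frac1{2\sqrt k}\sum_{j=1}^k\mathbb E\big[(y_j(\xi)-y_j(\xi^j))\xi_j\big]\le\frac{\sqrt k}2\max_{\xi,j}\|y(\xi)-y(\xi^j)\|.$$
Reversing one sign changes each number $w_i(\xi/\sqrt k)=qr\langle b_i,\xi\rangle/(\rho k)$ by exactly $2qr/(\rho k)$ in absolute value. $\triangle$

With $k=k_*$ we can list all sign vectors and take $\rho=1$, $\eta=0$. This gives $\rho\sqrt k\le\sqrt{\log_2m}$. It is better to use a sparse subset of a much larger cube. The next lemma is an averaged form, with the constant we need, of the fact that random sign polytopes contain large cubes; cf. [8].

**Lemma 3.4 (sparse sets of sign vectors).** *Fix $\chi\in(0,1)$, and let $m\to\infty$ with $n/\ln m\to\infty$. Then $k\le n$, $\rho$, and $b_1,\dots,b_m$ can be chosen so that $\rho\sqrt k\ge\sqrt{2\chi\ln m}$ for large $m$ and $\eta\to0$.*

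**Proof.** Let $k:=\min\{n,\lfloor(\ln m)^2\rfloor\}$ and $h:=\sqrt{2\chi\ln m}$, so that $h\to\infty$ and $h/\sqrt k\to0$. The sets
$$C(\xi):=\{b\in\{\pm1\}^k\mid\langle b,\xi\rangle\ge h\sqrt k\}$$
all have the same uniform measure $p_0$. By the moderate deviation theorem for sums of independent signs [5, Theorem 3.7.1], we have $\ln p_0=-(1+o(1))h^2/2$. Thus $mp_0=m^{1-\chi+o(1)}$. By symmetry, the barycenter of $C(\xi)$ is $\rho\xi$ for some $\rho\in[h/\sqrt k,1]$ independent of $\xi$.

Choose the $b_i$ independently and uniformly. Fix $\xi$, and let $J$ be the number of indices with $b_i\in C(\xi)$. Given these indices, the corresponding vectors are independent and uniform on $C(\xi)$. If $J\ge1$, their average has mean square distance at most $k/J$ from $\rho\xi$. If $J=0$, the squared distance in (3.4) is at most $4k$. Since $J$ is binomial,
$$\mathbb E_b\operatorname{dist}\big(\rho\xi,\operatorname{conv}\{b_i\}\big)^2\le\mathbb E\frac{4k}{J+1}\le\frac{4k}{(m+1)p_0}.$$
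Averaging over $\xi$, we find a realization with $\eta^2\le4k/(h^2mp_0)$. This tends to zero because $k\le(\ln m)^2$. $\triangle$

## 4 Upper Bounds

We now show that mappings with nearly or exactly these constants exist for all data. The first step is a nonconstructive reduction to inequalities on finite weighted graphs. This device, and the use of a resolvent to verify the resulting inequalities, come from Ball's work on Lipschitz extension [2].

**Lemma 4.1 (reduction to weighted graphs).** *Let $Z$ be a set, let $F_z\colon\mathbb R^n\to\mathbb R$ be convex and coercive for $z\in Z$, and let $Q\colon Z\times Z\to[0,\infty)$ be symmetric. Suppose that for every finite $Z_0\subset Z$, every positive probability vector $\mu$ on $Z_0$, and all symmetric weights $c(z,z')\ge0$ there is $y\colon Z_0\to\mathbb R^n$ with*
$$\sum_z\mu(z)F_z(y(z))+\frac12\sum_{z,z'}c(z,z')\big(\|y(z)-y(z')\|^2-Q(z,z')\big)\le0.\tag{4.1}$$
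*Then some $y\colon Z\to\mathbb R^n$ satisfies $F_z(y(z))\le0$ and $\|y(z)-y(z')\|^2\le Q(z,z')$ for all $z,z'$.*

**Proof.** Suppose these inequalities have no solution on a finite set $Z_0$. The maximum of the convex functions $F_z(y(z))$ and $\|y(z)-y(z')\|^2-Q(z,z')$ is coercive in $y$, so it has a positive minimum. By the optimality condition at a minimizer, some convex combination of these functions has the same positive minimum. Each $F_z$ is bounded below, so the combination remains positive after adding a small positive multiple of $\sum_zF_z(y(z))$. Normalizing and symmetrizing the weights contradicts (4.1).

Every finite subsystem is therefore solvable. The conclusion follows from the compactness of $\prod_{z\in Z}\{F_z\le0\}$. $\triangle$

Fix $Z_0,\mu,c$ as in the lemma. For vector-valued functions on $Z_0$ write $\Delta f:=f(z)-f(z')$ and
$$\langle f,g\rangle_\mu:=\sum_z\mu(z)\langle f(z),g(z)\rangle,\qquad(Af)(z):=\frac1{\mu(z)}\sum_{z'}c(z,z')\Delta f.$$
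Then $\langle f,Ag\rangle_\mu=\frac12\sum_{z,z'}c(z,z')\langle\Delta f,\Delta g\rangle$, so $A$ is self-adjoint and positive semidefinite. The matrices $P_t:=e^{-tA}$ and, for $\alpha\in\{1,\frac12\}$,
$$R_\alpha:=(I+A)^{-\alpha}=\mathbb E\,P_{T_\alpha}$$
are stochastic and self-adjoint, and hence preserve $\mu$. Here $T_\alpha$ has density proportional to $t^{\alpha-1}e^{-t}$ on $(0,\infty)$. Consequently,
$$\langle f,(I-R_\alpha)g\rangle_\mu=\frac12\sum_{z,z'}\mu(z)R_\alpha(z,z')\langle\Delta f,\Delta g\rangle.\tag{4.2}$$

The norm on $w$ enters only through the next lemma. For $p=\infty$ we bound the speed of a heat flow by its entropy production, an idea familiar from Otto and Villani [16].

**Lemma 4.2 (estimate for simplex-valued functions).** *Let $\lambda\colon Z_0\to\Lambda$ and $w\colon Z_0\to\mathbb R^m$ be arbitrary, and put $\mathcal E:=\frac12\sum_{z,z'}c(z,z')\|\Delta w\|_p^2$. Then*
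$$\langle\lambda,(I-R_\alpha)w\rangle_\mu\le C_\alpha\sqrt{\mathcal E},$$
*where*
$$\begin{aligned}p=2:&\quad C_1=\tfrac12\sqrt{1-1/m},&&C_{1/2}=\theta^{5/2}\sqrt{1-1/m};\\ p=\infty:&\quad C_1=\sqrt{\tfrac12\ln m},&&C_{1/2}=\sqrt{\big(\tfrac12-\tfrac1\pi\big)\ln m}.\end{aligned}$$

**Proof.** Let $p=2$. Subtracting the constant $(1/m,\dots,1/m)$ from $\lambda$ does not change the left-hand side and leaves a function of norm at most $\sqrt{1-1/m}$. By the spectral theorem,
$$\|(I-R_\alpha)w\|_\mu^2\le\mathcal E\,\sup_{a>0}\frac{(1-(1+a)^{-\alpha})^2}{a}.$$
For $\alpha=1$ the supremum is $1/4$. For $\alpha=\frac12$ the substitution $g=(1+a)^{-1/2}$ turns the quotient into $g^2(1-g)/(1+g)$. Its maximum on $(0,1)$ is attained at $g=\theta$ and equals $\theta^5$.

Let $p=\infty$. By continuity we may assume that all components of $\lambda$ are positive. The functions $f_t:=P_t\lambda$ are then positive and $\Lambda$-valued, so
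$$H(t):=-\langle f_t,\ln f_t\rangle_\mu\in[0,\ln m].$$
Pinsker's inequality, applied in both directions, gives $\langle f-f',\ln f-\ln f'\rangle\ge\|f-f'\|_1^2$ for positive $f,f'\in\Lambda$. Hence
$$H'(t)=\langle Af_t,\ln f_t\rangle_\mu\ge\frac12\sum_{z,z'}c(z,z')\|\Delta f_t\|_1^2.$$
The Hölder and Cauchy–Schwarz inequalities now yield $\langle f_t,Aw\rangle_\mu\le\sqrt{H'(t)\,\mathcal E}$. Since $I-R_\alpha=\int_0^\infty\mathbb P(T_\alpha>t)AP_t\,dt$, we obtain
$$\langle\lambda,(I-R_\alpha)w\rangle_\mu\le\sqrt{\mathcal E}\int_0^\infty\mathbb P(T_\alpha>t)\sqrt{H'(t)}\,dt\le\Big(\mathcal E\ln m\int_0^\infty\mathbb P(T_\alpha>t)^2dt\Big)^{1/2}.$$
The last integral is the mean of the minimum of two independent copies of $T_\alpha$. It equals $\frac12$ for $\alpha=1$. The variable $T_{1/2}$ is distributed as half the square of a standard Gaussian, so polar coordinates give the value $\frac4\pi\int_0^{\pi/4}\sin^2\phi\,d\phi=\frac12-\frac1\pi$ for $\alpha=\frac12$. $\triangle$

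**Theorem 4.3 (existence of stable approximate solutions).** *Take any data in (2.1), any $p\in\{2,\infty\}$, and the constants of Lemma 4.2.*

**(i)** *For each $\delta>0$ there is a $\delta$-close mapping satisfying (2.2) with $\ell=C_1/(2\sigma\delta)$ and $\kappa=1/\sigma$.*

**(ii)** *For each $\varepsilon>0$ and $\omega\in(0,1)$ there is an $\varepsilon$-optimal mapping satisfying (2.2) with*
$$\ell=\frac{C_{1/2}}{(1-\omega)\sqrt{2\sigma\varepsilon}},\qquad\kappa=\frac1{2\sigma\sqrt{\omega(1-\omega)}}.$$

**Proof.** Let $\sigma=1$ and $Z:=\mathbb R^m\times\mathbb R^n$. Regard $w$, $v$, the solution $x=M(w,v)$, and a chosen multiplier $\lambda$ as functions of $z\in Z$. Fix $Z_0,\mu,c$ as in Lemma 4.1.

To prove (i), put $u:=x-v/2$. Then (2.4) reads $\|\Delta u\|^2\le\langle\Delta\lambda,\Delta w\rangle+\frac14\|\Delta v\|^2$. Take $y:=R_1u$. Using (4.2), Lemma 4.2, and $I-R_1\preceq A$, we get
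$$\begin{aligned}\|y-u\|_\mu^2+\langle y,Ay\rangle_\mu&=\langle u,(I-R_1)u\rangle_\mu\\&\le C_1\sqrt{\mathcal E}+\tfrac14\langle v,Av\rangle_\mu\le\delta^2+\ell^2\mathcal E+\tfrac14\langle v,Av\rangle_\mu.\end{aligned}$$
This is (4.1) for $F_z:=\|\cdot-u(z)\|^2-\delta^2$ and $Q:=\ell^2\|\Delta w\|_p^2+\frac14\|\Delta v\|^2$. If $y$ is the mapping on $Z$ supplied by Lemma 4.1, then $s:=y+v/2$ has the required properties.

To prove (ii), write $G:=R_{1/2}$ and take $y:=Gx$, so that
$$\|x\|_\mu^2=\|y\|_\mu^2+\langle y,Ay\rangle_\mu.\tag{4.3}$$
For each $z$ choose an index $i=i(z)$ at which the maximum defining $\psi(y(z),w(z))$ is attained, and let $\nu(z)\in\Lambda$ be the corresponding coordinate vector. The function $\varphi_i-\frac12\|\cdot\|^2$ is convex, and
$$\varphi_i(x(z'))\le\operatorname{val}(z')+\langle v(z'),x(z')\rangle-w_i(z')\quad\text{for all }z'.$$
Jensen's inequality therefore gives
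$$\varphi_i(y(z))\le\tfrac12\|y(z)\|^2+\sum_{z'}G(z,z')\Big[\operatorname{val}(z')+\langle v(z'),x(z')\rangle-w_i(z')-\tfrac12\|x(z')\|^2\Big].$$
Add $w_i(z)-\langle v(z),y(z)\rangle-\operatorname{val}(z)$ to both sides and average over $z$. The optimal values cancel because $G$ preserves $\mu$. With $B:=C_{1/2}\sqrt{\mathcal E}$ and $X:=\langle x,(I-G)v\rangle_\mu$, identity (4.3) and Lemma 4.2 yield
$$\sum_z\mu(z)\operatorname{gap}(y(z);z)+\tfrac12\langle y,Ay\rangle_\mu\le\langle\nu,(I-G)w\rangle_\mu+X\le B+X.\tag{4.4}$$

It remains to estimate $X$. By (2.4), (4.2), and Lemma 4.2 we have $\langle x,(I-G)x\rangle_\mu\le B+X$. Since $0\preceq I-G\preceq A/2$,
$$X\le\omega\langle x,(I-G)x\rangle_\mu+\frac1{4\omega}\langle v,(I-G)v\rangle_\mu\le\omega(B+X)+\frac1{8\omega}\langle v,Av\rangle_\mu.$$
Thus
$$2(B+X)\le\frac{2B}{1-\omega}+\kappa^2\langle v,Av\rangle_\mu\le2\varepsilon+\ell^2\mathcal E+\kappa^2\langle v,Av\rangle_\mu.$$
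Together with (4.4), this is (4.1) for $F_z:=2(\operatorname{gap}(\cdot\,;z)-\varepsilon)$ and $Q:=\ell^2\|\Delta w\|_p^2+\kappa^2\|\Delta v\|^2$. Lemma 4.1 completes the proof. $\triangle$

When $n$ is small compared with $\ln m$, it suffices to apply Gaussian smoothing (cf. [6]) to the tilt parameter.

**Proposition 4.4 (bounds independent of the number of functions).** *We have $D_\infty(n,m)\le\sqrt{n/(2\pi)}$ and $V_\infty(n,m)\le\sqrt{n/\pi}$.*

**Proof.** Let $g$ be a standard Gaussian vector in $\mathbb R^n$ and $s(w,v):=\mathbb E\,M(w,v+\tau g)$ with $\tau>0$. By (2.4), both $M$ and $s$ are nonexpansive in $v$. Since $\nabla_v\operatorname{val}=-M$, integration by parts gives
$$s(w,v)=-\tau^{-1}\mathbb E[\operatorname{val}(w,v+\tau g)\,g].$$
The value function is $1$-Lipschitzian in $w$ for the maximum norm, and $\mathbb E|\langle g,e\rangle|=\sqrt{2/\pi}$ for unit vectors $e$. Hence $s$ is $\ell$-stable with $\ell=\tau^{-1}\sqrt{2/\pi}$.

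Fix $(w,v)$ and write $x_h:=M(w,v+h)$. By (2.4), $\|x_h-x_0-h/2\|\le\|h\|/2$. Averaging shows that $s$ is $(\tau\sqrt n/2)$-close. By (2.3),
$$\operatorname{gap}(x_h;w,v)=\langle h,x_h-x_0\rangle-\operatorname{gap}(x_0;w,v+h)\le\langle h,x_h-x_0\rangle-\tfrac12\|x_h-x_0\|^2\le\tfrac12\|h\|^2,$$
so $s$ is $(n\tau^2/2)$-optimal by convexity. Take $\tau=2\delta/\sqrt n$ for the first bound and $\tau=\sqrt{2\varepsilon/n}$ for the second. $\triangle$

## 5 Optimal Constants

We can now state the main results, using the notation (1.1).

**Theorem 5.1 (exact constants for the Euclidean norm).** *If $m\ge2$ and $n\ge m-1$, then*
$$D_2(n,m)=\frac14\sqrt{1-\frac1m},\qquad V_2(n,m)=\gamma\sqrt{1-\frac1m}.$$
*The right-hand sides are upper bounds for every $n$.*

**Proof.** The lower bounds follow from (3.2) and (3.3). The upper bounds follow from Theorem 4.3, with $\omega\downarrow0$ in (ii). $\triangle$

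**Theorem 5.2 (growth rate and asymptotic constants for the maximum norm).** *For all $n\ge1$ and $m\ge2$,*
$$\frac{\sqrt{k_*}}4\le D_\infty(n,m)\le\min\Big\{\sqrt{\frac n{2\pi}},\sqrt{\frac{\ln m}8}\Big\}\le\sqrt{\frac{k_*}{2\pi}},$$
$$\gamma\sqrt{k_*}\le V_\infty(n,m)\le\min\Big\{\sqrt{\frac n\pi},\sqrt{\frac{\pi-2}{4\pi}\ln m}\Big\}\le\sqrt{\frac{k_*}\pi}.$$
*If $m\to\infty$ and $n/\ln m\to\infty$, then*
$$\frac{D_\infty(n,m)}{\sqrt{\ln m}}\longrightarrow\frac1{\sqrt8},$$
*and every limit point of $V_\infty(n,m)/\sqrt{\ln m}$ lies between*
$$\theta^{5/2}=0.30028\ldots\qquad\text{and}\qquad\sqrt{\frac{\pi-2}{4\pi}}=0.30140\ldots.$$

**Proof.** The upper bounds are Theorem 4.3 and Proposition 4.4. Their comparison with $k_*$ follows from $\ln m\le\lfloor\log_2m\rfloor\ln3$. The lower bounds in terms of $k_*$ follow from (3.2) and (3.6) with the full cube, for which $k=k_*$, $\rho=1$, and $\eta=0$.

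For the asymptotic assertions, fix the tolerance, and hence $q$ and $r$ in (3.2). Insert the sign vectors of Lemma 3.4 into (3.6). The lower limits of the two quotients are then at least $\sqrt{2\chi}/4$ and $\sqrt{2\chi}\,\gamma$, respectively. It remains to let $\chi\uparrow1$. $\triangle$

By Theorem 4.3(i), the sharp constants for errors in distance are achieved with $\kappa=1/\sigma$, the same bound on the tilt modulus that exact solutions satisfy.

## 6 Consequences for Full Stability

We first compare approximate solutions with exact ones. Since $\|\lambda-\lambda'\|_1\le2$, inequality (2.4) gives the familiar estimate
$$\|M(w,v)-M(w',v)\|\le\sqrt{2\|w-w'\|_\infty/\sigma}.$$
Uniformly in $n$ and $m$, no tolerance improves either its exponent or its constant.

**Corollary 6.1 (persistence of the square-root law).** *For all $\sigma,\delta,t>0$ there is a problem (2.1) with quadratic data such that every $\delta$-close mapping $s$ admits $w,w'$ with*
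$$\|w-w'\|_\infty=t,\qquad\|s(w,0)-s(w',0)\|\ge\sqrt{\frac{2t}\sigma}-\frac{2\delta}{\sqrt{k_*}}.$$

**Proof.** For $\sigma=1$ apply (3.5) to the full cube with $k=k_*$, $\varepsilon=0$, and $q=r=\sqrt{kt/2}$. The general case follows by scaling. $\triangle$

The examples of Section 3 depend on the tolerance, and the cube examples are in general degenerate. The next theorem removes each of these features in turn. We say that a mapping has *accuracy* $\tau$ if it is $\tau$-close (when bounding $D_p$) or $\tau^2$-optimal (when bounding $V_p$).

**Theorem 6.2 (nondegenerate and local forms of the lower bounds).** *Let $L>0$ be a lower bound for $D_p(n,m)$, respectively $V_p(n,m)$, obtained from (3.3) or (3.6), and let $0<L'<L$.*

**(i)** *For each $\sigma>0$ and each positive tolerance there is a problem (2.1) with $m$ quadratic functions of $n+m$ variables that is nondegenerate and fully stable at every parameter, and for which every $\ell$-stable mapping with this tolerance satisfies*
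$$\ell\ge\frac{L'}{\sigma\delta},\qquad\text{respectively}\qquad\ell\ge\frac{L'}{\sqrt{\sigma\varepsilon}}.\tag{6.1}$$

**(ii)** *There are $\sigma>0$ and one problem (2.1), given by $m$ quadratic forms in $n+1$ variables, with the following property. For every neighborhood $O$ of $(w,v)=(0,0)$ and all sufficiently small positive tolerances, (6.1) holds for every mapping that has this tolerance and satisfies (2.2) on $O$.*

**Proof.** By scaling, the bound $L$ comes from accuracy one, from data $\varphi_i=\frac12\|x\|^2-\langle a_i,x\rangle$ (absorb $q$ into $a_i$), and from finitely many parameters $(w,0)$, $w\in W$. Fix $L''\in(L',L)$. The right-hand sides of (3.3) and (3.6) are continuous in $\delta$ and $\varepsilon$. Hence there is $\tau_0>1$ such that every mapping of accuracy $\tau_0$ on $W\times\{0\}$ has Lipschitz constant at least $L''$.

For (i), take $\beta>0$ and
$$\widetilde\varphi_i(x,\zeta):=\varphi_i(x)+\tfrac12\|\zeta\|^2+\beta\zeta_i,\qquad\zeta\in\mathbb R^m.$$
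The gradients are affinely independent at every point, and all Hessians equal $I$. Thus [12, Theorem 6.2] gives full stability at every parameter.

The new maximum function satisfies $\widetilde\psi(x,0,w)=\psi(x,w)$ and $\widetilde\psi(x,\zeta,w)\ge\psi(x,w)-\beta^2/2$. So at zero tilt, if $(x,\zeta)$ has gap at most $e$ in the new problem, then $x$ has gap at most $e+\beta^2/2$ in the old one. Use $e=1$ for errors in value, and $e=0$ together with (2.3) for errors in distance. For small $\beta$, the $x$-component of any mapping of accuracy one then has accuracy $\tau_0$ on $W\times\{0\}$. Hence $\ell\ge L''$, and scaling proves (i).

For (ii), let $K:=\max_i\|a_i\|$, take $\beta>0$ with $\beta K\le\frac12$, and define
$$\widetilde\varphi_i(x,\zeta):=\tfrac12\|x\|^2+\tfrac12\zeta^2-\beta\zeta\langle a_i,x\rangle,\qquad\zeta\in\mathbb R.$$
These forms are strongly convex with modulus $\sigma:=1-\beta K$. Take the tilt $v^\circ:=(0,1/\beta)$ and substitute $\zeta=1/\beta+\zeta'$. Up to an additive constant, the objective becomes
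$$\tfrac12\|x\|^2+\tfrac12\zeta'^2+\max_i\big\{w_i-(1+\beta\zeta')\langle a_i,x\rangle\big\}.$$
It equals $\psi(x,w)$ at $\zeta'=0$ and is always at least $\psi(x,w)-\frac12\beta^2K^2\|x\|^2$. A point with gap at most $e\le1$ therefore satisfies
$$\tfrac38\|x\|^2-K\|x\|-\|w\|_\infty\le\psi(x,w)-\tfrac12\beta^2K^2\|x\|^2\le\operatorname{val}(w,0)+e.$$
Thus $x$ is bounded uniformly in $\beta$ and $w\in W$, and its gap in the old problem is at most $e+O(\beta^2)$. As in (i), for small $\beta$ every mapping of accuracy one on $W\times\{v^\circ\}$ has Lipschitz constant at least $L''$. Fix such a $\beta$ with $\sigma L''>L'$.

Now let $s$ have accuracy $\tau$ and satisfy (2.2) on $O$, where $\tau$ is so small that $(\tau^2w,\tau v^\circ)\in O$ for all $w\in W$. By homogeneity of the data, the mapping $w\mapsto s(\tau^2w,\tau v^\circ)/\tau$ has accuracy one on $W\times\{v^\circ\}$. Its Lipschitz constant is at most $\tau\ell$. Hence $\tau\ell\ge L''$, and (6.1) follows from $\sqrt\sigma L''\ge\sigma L''>L'$. $\triangle$

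The problem in (ii) is necessarily degenerate at the origin. Otherwise its exact solution map would be Lipschitzian there by [12, Theorem 6.2].

Finally we turn to [12, Theorem 3.2], by which a Lipschitz-like map of exact solutions is itself single-valued and Lipschitzian. Consider the sets
$$M^\varepsilon(w,v):=\{x\mid\operatorname{gap}(x;w,v)\le\varepsilon\}.$$
The first assertion below is an estimate of Attouch–Wets type [1], included for comparison. We write $\mathbb B$ for the closed unit ball.

**Corollary 6.3 (set-valued versus single-valued stability).** *For all data in (2.1) and all $\varepsilon>0$,*
$$M^\varepsilon(w,v)\subset M^\varepsilon(w',v')+\Big(\sqrt{\frac8{\sigma\varepsilon}}\,\|w-w'\|_\infty+\frac2\sigma\|v-v'\|\Big)\mathbb B.$$
*Nevertheless, for each $\sigma,\varepsilon>0$ there are quadratic data for which every selection of $M^\varepsilon(\cdot,0)$ has Lipschitz constant at least $\gamma\sqrt{k_*/(\sigma\varepsilon)}$ in the maximum norm.*

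**Proof.** Let $\sigma=1$, $x\in M^\varepsilon(w,v)$, $x':=M(w',v')$, $g:=\operatorname{gap}(x;w',v')$, and $d:=\|x-x'\|$. Then
$$g\le\varepsilon+2\|w-w'\|_\infty+d\|v-v'\|,$$
and $d^2\le2g$ by (2.3). If $g\le\varepsilon$, there is nothing to prove. Otherwise the point $x+(1-\varepsilon/g)(x'-x)$ belongs to $M^\varepsilon(w',v')$ by convexity, and its distance from $x$ is
$$\frac{(g-\varepsilon)d}{g}\le2\sqrt{\frac2\varepsilon}\,\|w-w'\|_\infty+2\|v-v'\|.$$
The second assertion follows from (3.2) and (3.5) for the full cube. $\triangle$

Thus [12, Theorem 3.2] has no dimension-free counterpart for approximate solutions under uniform perturbations. By Theorem 5.2, the worst-case constant for selections exceeds the above set-valued bound by a factor of exact order $\sqrt{\min\{n,\ln m\}}$.
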